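\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
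\DeclareMathOperator{\clip}{clip}

\title{\textbf{A Short Proof of the Convergence Rate\\ of the Deep Bootstrap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep bootstrap of Chang, Jiao, Kang and Shi rests on an end-to-end theorem
for conditional diffusion models. For a $\beta$-H\"older conditional density
bounded away from zero on a cube of total dimension $D$, the trained and
discretized sampler has expected total variation error
$O(n^{-\beta/(D+2\beta)}\log^{19/2}n)$. We give a short proof of this theorem
under the same assumptions, for the same network class, training objective and
sampler. The proof uses no pointwise bound on the true score, no derivative of
it, and no stochastic calculus. One closed formula approximates the score at
all noise levels. The statistical analysis compares only bounded networks. The
sampling error is read off from the likelihood ratio of two Gaussian Markov
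chains. For a smaller network class, the same argument lowers the exponent of
the logarithm to $5/2$. It also covers fixed designs, which leads to a complete
proof of the rate for the bootstrap law.

\vspace{0.3cm}\noindent{\bf KEY WORDS}: Conditional diffusion model, Score
approximation, De Bruijn's identity, Bootstrap.
\end{abstract}

\section{Introduction}

To attach a confidence interval to a regression estimate, one needs to know how
the estimate would vary over new data sets. The bootstrap \citep{efron} answers
this question by simulation. In its conditional form, it keeps the covariates
and redraws the responses from an estimate of their conditional law, so its
quality depends on the quality of that estimate.

\citet{chang} take the estimate to be a conditional diffusion model and call the
resulting procedure the deep bootstrap. Their main result, Theorem~3.6 of that
paper, bounds the total variation distance between the generated and true
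conditional laws. It accounts for network approximation, the finite data set,
the finitely many noise draws used in training, time discretization and early
stopping. The rate is minimax optimal up to logarithmic factors.

The original proof is long for two reasons. First, the score network is
assembled by truncating Gaussian integrals, expanding the kernel to a growing
order, and tracking the errors of many subnetworks. Second, the approximation,
statistical and sampling steps all rely on pointwise estimates for the true
score. The sampling step also needs its space and time derivatives, together
with Girsanov's theorem. We show that none of these ingredients is necessary.

\subsection{Contributions}
We prove the theorem of \citet{chang} in full, with three simplifications.
\begin{itemize}
\item The Gaussian smoothing of a piecewise polynomial has an exact formula of
bounded depth. Its nonlinear operations all reduce to smooth functions of one
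variable. The standard approximation theorem for H\"older functions therefore
turns it into a network, with no kernel expansion and no division into noise
regimes.
\item We measure each loss against the loss of the approximating network rather
than that of the true score. The variance bound behind the fast rate then
follows from the triangle inequality.
\item We compute the relative entropy between the noising chain and the sampler
directly. The Fisher information of the noisy law is integrated exactly by de
Bruijn's identity. The only Riemann sum left involves the network and not the
true score.
\end{itemize}
The argument also gives the factor $\log^{5/2}n$ for networks of logarithmic
depth. Finally, it gives the bootstrap rate of \citet[Theorem~3.7]{chang},
including the treatment of reused covariates, which is outlined there in a
remark.

\subsection{Related Work}

\noindent\textbf{Score Approximation.}
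The plan of approximating the density by a piecewise polynomial and smoothing
each piece comes from \citet{oko}. \citet{fu} and \citet{tang} developed it for
conditional models, the latter with one network for each dyadic time interval.
Our comparison between the scores of the density and its proxy is the
relative-Fisher transfer of \citet{chang}; we reprove it, without normalizing
the proxy. Two unconditional results are close to our construction. \citet{fan}
write the score as a composition of very smooth and low-dimensional functions,
in a much longer analysis that also covers factorizable densities. \citet{gao}
treat smoothness greater than two. They use truncated Gaussian moments at small
noise levels and a separate construction, based on analyticity, at larger ones.
We use truncated Gaussian moments at every noise level.

\medskip\noindent\textbf{Estimation and Sampling.}
Oracle inequalities for denoising score matching \citep{vincent} appear in
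\citet{oko}, \citet{yakovlev} and \citet{stephanovitch}. \citet{zhu} analyzes a
fully discrete conditional model for densities with Gaussian tails, taking the
approximation theorem of \citet{fu} as given. That paper also uses losses
centered at an approximating network, but its variance estimate relies on an
envelope for the true score. For the sampler, comparing two chains that run in
opposite directions goes back to \citet{sohl}, and \citet{song} relate score
matching to de Bruijn's identity. Our sampling lemma is closest to
\citet{reeves}, who analyze a different discretization without stochastic
calculus through the I-MMSE relation. The use of the network's Lipschitz
constant to control a Riemann sum is taken from \citet{chang}, as is the overall
decomposition of the error.

\subsection{Preliminary}

\noindent\textbf{Notations.}
The covariate and the response have dimensions $d_\cX\ge1$ and $d=d_\cY\ge1$.
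Put $D=d_\cX+d$, $\cX=[-1,1]^{d_\cX}$ and $\cY=[-1,1]^d$. We write $|\cdot|$ and
$|\cdot|_\infty$ for the Euclidean and maximum norms, and $\varphi$ for the
standard normal density in any dimension. For $a\ge0$, the map
\[
\clip(v;a)=(v+a)_+-(v-a)_+-a
\]
projects each coordinate of $v$ onto $[-a,a]$. The total variation,
$1$-Wasserstein and bounded-Lipschitz distances are denoted by $\TV$, $W_1$ and
$d_{\rm BL}$, where $\TV(p,q)=\frac12\int|p-q|$ and $d_{\rm BL}\le W_1$.
Constants in $\lesssim$ and $O(\cdot)$ depend only on the dimensions and on the
fixed constants of the model and the method. The sample size $n$ is always
assumed to exceed a threshold with the same dependence.

\begin{definition}[ReLU networks]
The class $\mathrm{NN}(L,M,J,\kappa)$ consists of compositions of $L$ affine
maps, with $v\mapsto v_+$ applied between consecutive maps. Each layer has at
most $M$ units. At most $J$ weights and biases are nonzero, and each is at most
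$\kappa$ in absolute value.
\end{definition}

Each weight matrix has operator norm at most $M\kappa$, so these networks are
$\Lambda$-Lipschitz with $\Lambda=(M\kappa)^L$.

\begin{definition}[H\"older class]
Let $\nu=\lceil\beta\rceil-1$. A function $f$ on $\Omega$ lies in
$\cH^\beta(\Omega,R)$ if
\[
\max_{\|\alpha\|_1\le\nu}\|\partial^\alpha f\|_\infty
+\max_{\|\alpha\|_1=\nu}\sup_{u\ne v}
\frac{|\partial^\alpha f(u)-\partial^\alpha f(v)|}{|u-v|^{\beta-\nu}}\le R .
\]
\end{definition}

\subsection{Outlines}
Section~\ref{sec:method} recalls the method, Section~\ref{sec:theory} states the
results, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Method}\label{sec:method}
The procedures in this section are those of \citet{chang}. We index everything
by the sampler's time $t$, which is one minus their forward time. Accordingly,
for a network $b$ we write $b_t(y,x)=b(1-t,y,x)$.

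\subsection{Conditional Diffusion Model}\label{sec:cdm}
We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, where $Y_i$ has
conditional density $p_0(\cdot|X_i)$. Let $\mu=n^{-1}\sum_i\Law(X_i)$. For
i.i.d.\ data, as in \citet{chang}, $\mu$ is the covariate law $P_X$. The tuning
parameters are
\begin{equation}\label{eq:tuning}
N=\lfloor n^{1/(D+2\beta)}\rfloor+1,\qquad \ell=\log N,\qquad
T=N^{-2\beta/(\beta\wedge1)},\qquad m\asymp N^{D+4\beta}T^{-2}.
\end{equation}

\noindent\textbf{Diffusion Process.}
Fix $x$. Let $Y\sim p_0(\cdot|x)$ and let $Z$ be an independent standard normal
vector. For $0<t<1$ put
\[
\sigma_t=\sqrt{1-t^2},\qquad V_t=tY+\sigma_tZ .
\]
Let $\rho_t(\cdot|x)$ be the density of $V_t$ and let
$s_t(y,x)=\nabla_y\log\rho_t(y|x)$ be its score. Differentiating the Gaussian
kernel gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
s_t(V_t,x)=-\E[Z\mid V_t]/\sigma_t .
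\end{equation}

\noindent\textbf{Score Matching.}
Let $\cC$ be the set of $b\in\mathrm{NN}(L,M,J,\kappa)$ such that, on
$[T,1-T]\times\R^d\times\cX$,
\begin{equation}\label{eq:class}
b_t(y,x)=b_t\bigl(\clip(y;c_0\sqrt\ell),x\bigr),\qquad
|b_t(y,x)|\le c_1\sqrt\ell/\sigma_t .
\end{equation}
We allow any sizes with
\begin{equation}\label{eq:small}
c_2\ell\le L\le N,\qquad M,J\ge c_2N^D\ell,\qquad \kappa\ge N^{c_2}.
\end{equation}
Here $c_0,c_1,c_2$ are sufficiently large constants. Condition \eqref{eq:small}
admits the sizes used by \citet{chang}, which have the orders
\begin{equation}\label{eq:large}
L=O(\ell^4),\qquad M=O(N^D\ell^7),\qquad J=O(N^D\ell^9),\qquad
\log\kappa=O(\ell^4).
\end{equation}
Independently of the data, draw i.i.d.\ pairs $(\tau_j,Z_j)$, $1\le j\le m$,
from $\mathrm{U}[T,1-T]\otimes\mathcal N(0,I_d)$. The estimator $\wh b$ is a
measurable minimizer over $\cC$ of
\[
\wh\cL(b)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\gamma_b(X_i,Y_i;\tau_j,Z_j),\qquad
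\gamma_b(x,y;t,z)=\frac1t\Bigl|b_t(ty+\sigma_tz,x)+\frac z{\sigma_t}\Bigr|^2 .
\]

\noindent\textbf{Frozen-drift Discretization.}
Let $t_i=T+i\Delta$ for $0\le i\le K$, where
\begin{equation}\label{eq:mesh}
\Delta=\frac{1-2T}K\lesssim\frac{N^{-2\beta}T^3}{\Lambda\ell}.
\end{equation}
This is the mesh condition of \citet{chang}. Put $\delta_i=\Delta/t_i$ and
$r_i=t_{i+1}/t_i=1+\delta_i$. Given $b$, $x$ and independent standard normal
vectors $\wt y_0,\epsilon_0,\dots,\epsilon_{K-1}$, the sampler iterates
\begin{equation}\label{eq:sampler}
\wt y_{i+1}=r_i\wt y_i+2\delta_i\,b_{t_i}(\wt y_i,x)+\sqrt{2\log r_i}\;\epsilon_i .
\end{equation}
We write $\wt p_b(\cdot|x)$ for the density of $\wt y_K$. The learned
conditional density is $\wt p=\wt p_{\wh b}$.

\subsection{Bootstrap via Conditional Diffusion Model}\label{sec:boot}
Here $d=1$ and the data are i.i.d. Any output of the sampler that falls outside
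$[-1,1]$ is replaced by an independent uniform point of $[-1,1]$. Call the
resulting conditional density $\pi$. The regression function
$f_0(x)=\int y\,p_0(y|x)\dd y$ is estimated by the mean $\wh f(x)$ of $n$ draws
from $\pi(\cdot|x)$.

For a bootstrap replicate, draw $Y_i^*\sim\pi(\cdot|X_i)$ independently and
repeat the whole procedure on the pairs $(X_i,Y_i^*)$ with fresh auxiliary
randomness. This produces $\wt p^{\,*}$, $\pi^*$ and $\wh f^*(x)$. The law of
$\wh R^*=\wh f^*(x)-\wh f(x)$ is used in place of the law of
$\wh R=\wh f(x)-f_0(x)$.

\section{Theory}\label{sec:theory}

\subsection{Convergence of Conditional Diffusion Model}
The following two assumptions are in force throughout.

\begin{assumption}[Bounded Conditional Density]\label{ass:bdd}
The covariates lie in $\cX$. For each $x\in\cX$, the density $p_0(\cdot|x)$
vanishes outside $\cY$ and satisfies $0<C_l\le p_0(\cdot|x)\le C_u$ on $\cY$.
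\end{assumption}

\begin{assumption}[H\"older Continuity]\label{ass:holder}
We have $p_0\in\cH^\beta(\cY\times\cX,R)$, where $\beta>0$.
\end{assumption}

Let $\cP_\beta(C_l,C_u,R)$ be the class of such conditional densities. We
measure the accuracy of a network by
\[
\cE_x(b)=\frac1{1-2T}\int_T^{1-T}\E|b_t(V_t,x)-s_t(V_t,x)|^2\,\frac{\mathrm dt}t,
\qquad \cE(b)=\int\cE_x(b)\,\mu(\mathrm dx),
\]
and the complexity of $\cC$ by
\[
H=JL\log(M\kappa).
\]
There is one lemma for each source of error.

\begin{lemma}[Approximation Error]\label{lem:approx}
There is $b^\circ\in\cC$ such that, for all $t\in[T,1-T]$ and $x\in\cX$,
\[
\E|b^\circ_t(V_t,x)-s_t(V_t,x)|^2\lesssim N^{-2\beta}/\sigma_t^2 .
\]
In particular, $\cE(b^\circ)\lesssim N^{-2\beta}\ell$.
\end{lemma}

\begin{lemma}[Statistical Error]\label{lem:stat}
For every fixed $b^\circ\in\cC$,
\[
\E\,\cE(\wh b)\lesssim\cE(b^\circ)+\frac{\ell^2H}n+\frac\ell T\sqrt{\frac Hm}.
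\]
\end{lemma}

\begin{lemma}[Sampling Error]\label{lem:sampling}
For every $b\in\cC$ and $x\in\cX$,
\[
\KL\bigl(\rho_{1-T}(\cdot|x)\,\|\,\wt p_b(\cdot|x)\bigr)
\le\cE_x(b)+dT^2+O(\Lambda\ell T^{-3}\Delta).
\]
\end{lemma}

\begin{lemma}[Early Stopping]\label{lem:stop}
For every $x\in\cX$, we have
$\TV(\rho_{1-T}(\cdot|x),p_0(\cdot|x))\lesssim N^{-\beta}$.
\end{lemma}

Together they give the main result.

\begin{theorem}[Convergence Rate of Conditional Diffusion Model]\label{thm:main}
Under Assumptions~\ref{ass:bdd}--\ref{ass:holder}, with the choices
\eqref{eq:tuning}, \eqref{eq:class}, \eqref{eq:small} and \eqref{eq:mesh}, and
uniformly over the covariate laws,
\[
\sup_{p_0\in\cP_\beta(C_l,C_u,R)}
\E\int\TV\bigl(\wt p(\cdot|x),p_0(\cdot|x)\bigr)\,\mu(\mathrm dx)
\lesssim\varepsilon_n:=\ell\sqrt{H/n}.
\]
In particular:
\begin{itemize}
\item[(a)] For the sizes \eqref{eq:large},
$\varepsilon_n\lesssim n^{-\frac{\beta}{d_\cX+d_\cY+2\beta}}\log^{19/2}n$.
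\item[(b)] For $L\asymp\log\kappa\asymp\ell$ and $M\asymp J\asymp N^D\ell$,
$\varepsilon_n\lesssim n^{-\frac{\beta}{d_\cX+d_\cY+2\beta}}\log^{5/2}n$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) for i.i.d.\ data is Theorem~3.6 of \citet{chang}. As in that theorem,
every $\beta>0$ is allowed, no extra smoothness is required at the boundary, and
neither $\cC$ nor the grid depends on $p_0$.
\end{remark}

\subsection{Convergence of Bootstrap}
In the setting of Section~\ref{sec:boot}, let $x\sim P_X$ be an independent test
point. Let $\cF$ be the $\sigma$-field generated by the original data, the
original training noise, $x$ and $\wh f(x)$. The next statement has the same
additional hypothesis as Theorem~3.7 of \citet{chang}, and it reduces to that
theorem for the sizes \eqref{eq:large}.

\begin{theorem}[Convergence Rate of Bootstrap]\label{thm:boot}
In addition to the conditions of Theorem~\ref{thm:main}, suppose that $\pi$ lies
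almost surely in a fixed class
$\cP^\star=\cP_\beta(C_l^\star,C_u^\star,R^\star)$, and that $c_2$ is large
enough for this class too. Then
\[
\E\,d_{\rm BL}\bigl(\Law(\wh R\mid x),\Law(\wh R^*\mid\cF)\bigr)\le
\E\,W_1\bigl(\Law(\wh R\mid x),\Law(\wh R^*\mid\cF)\bigr)\lesssim\varepsilon_n .
\]
\end{theorem}

\section{Conclusion}\label{sec:con}
The convergence rate of the deep bootstrap needs only two facts about the true
score: it is a conditional mean of the noise, and its second moment determines
the rate of change of entropy. We have not revisited the minimax lower bound or
the coverage theorem of \citet{chang}, whose proofs do not use the upper bound.
The mesh \eqref{eq:mesh} remains very fine, because training controls a time
average while the sampler evaluates the network at fixed times.

\section*{Appendix}
\appendix
Sections~\ref{app:approx} and~\ref{app:stat} prove the approximation and
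statistical bounds. Section~\ref{app:tv} treats the sampler and completes the
proof of Theorem~\ref{thm:main}. Section~\ref{app:boot} proves
Theorem~\ref{thm:boot}. Section~\ref{app:aux} states the four standard results
that we quote, none of which concerns diffusion models.

\section{Approximation Error}\label{app:approx}

\subsection{From formulas to networks}
Fix a set $\Omega$ of inputs $(t,y,x)$ with coordinates bounded by $N$. We say
that a function $f:\Omega\to\R$, which may depend on $N$, \emph{has cost $S$} if
$|f|\le N^{O(1)}$ and the following holds for every fixed integer $A\geq 1$:
some ReLU network of depth $O(\ell)$, with $O(S\ell)$ nonzero parameters of size
$N^{O(1)}$, is within $N^{-A}$ of $f$ on $\Omega$. The constants may depend on
$A$. The coordinates have cost $1$.

For an integer $k\ge0$ let $\Phi_k(v)=\int_{-\infty}^vz^k\varphi(z)\dd z$.

\begin{lemma}\label{lem:cost}
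Let $S\ge N$.
\begin{itemize}
\item[(i)] A linear combination of $p\le N^{O(1)}$ functions that have cost $S$
with common constants, with coefficients of size $N^{O(1)}$, has cost $pS$.
\item[(ii)] If $f$ and $g$ have cost $S$, then so do $fg$ and $\Phi_k(f)$ for
fixed $k$. If moreover $f\ge N^{-O(1)}$ on $\Omega$, then so do $f^{-1/2}$ and
$1/f$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity $v=v_+-(-v)_+$ carries a scalar through a layer with $O(1)$
parameters. We can therefore pad networks to a common depth and run them in
parallel, which proves (i).

The same identity lets us compose networks. Hence $F(f)$ has cost $S$ whenever
$F:\R\to\R$ is $N^{O(1)}$-Lipschitz and has cost $N$ on all of $\R$, in the same
sense. Indeed, if $\wt F$ and $\wt f$ are the approximants, then
$|\wt F(\wt f)-F(f)|\le\|\wt F-F\|_\infty+\mathrm{Lip}(F)|\wt f-f|$.

This applies to $F(v)=F_0(\clip(v;1))$ if $F_0$ is smooth on $[-1,1]$ and
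$\|F_0^{(j)}\|_\infty\le C_j\ell^j$ for each $j\ge0$. To see this, use
Lemma~\ref{lem:sh} with smoothness $A+1$ for $F_0/\ell^{A+1}$. The resulting
error for $F$ is $O((\ell/N)^{A+1})$, which is below $N^{-A}$. We make three
choices of $F_0$.

Taking $F_0(v)=v^2$ and rescaling by a power of $N$ gives squares. Products
follow from $4fg=(f+g)^2-(f-g)^2$.

Taking $F_0(v)=\Phi_k(\ell v)$ and the argument $f/\ell$ gives
$\Phi_k(\clip(f;\ell))$. This differs from $\Phi_k(f)$ by at most
$\int_\ell^\infty z^k\varphi(z)\dd z$, which is $o(N^{-A})$ for every $A$.

Finally, let $\chi$ be the piecewise linear interpolant of $v^{-1/2}$ at the
points $2^j$, $|j|\le C\ell$, extended as a constant on either side. Choose $C$
so that these knots span the range of $f$. The function $\chi$ is
$N^{O(1)}$-Lipschitz and is exactly a network with $O(\ell)$ parameters of size
$N^{O(1)}$. Between the extreme knots, convexity and monotonicity give
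\begin{equation}\label{eq:chi}
v^{-1/2}\le\chi(v)\le\sqrt2\,v^{-1/2}.
\end{equation}
Thus $f\chi(f)^2-2\in[-1,0]$. With $F_0(v)=(v+2)^{-1/2}$ we have
$f^{-1/2}=\chi(f)\,F_0(f\chi(f)^2-2)$, and squaring gives $1/f$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

\noindent\textbf{Step 1: a piecewise polynomial proxy.}
Divide $[-1,1]$ into $N$ equal intervals and place $\nu+1$ equally spaced
interior nodes in each. For the $k$th node, let $\psi_k$ be its Lagrange
polynomial of degree $\nu$ on its own interval, and zero elsewhere. By scaling,
$|\psi_k|\lesssim1$.

The product grid has $O(N^d)$ nodes $v_{\mathbf j}$, indexed by
$\mathbf j=(j_1,\dots,j_d)$. For each of them, Lemma~\ref{lem:sh} gives a
network $a_{\mathbf j}$ of cost $N^{d_\cX}$ with
$|a_{\mathbf j}(x)-p_0(v_{\mathbf j}|x)|\lesssim N^{-\beta}$ on $\cX$. Put
\[
q(u,x)=\sum_{\mathbf j}a_{\mathbf j}(x)\prod_{i=1}^d\psi_{j_i}(u_i).
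\]
Fix $x$ and a cell of the product partition. Let $Q$ be the Taylor polynomial of
degree $\nu$ of $p_0(\cdot|x)$ at its center, so that
$|p_0-Q|\lesssim N^{-\beta}$ on the cell. Interpolation reproduces $Q$. On the
cell, therefore,
$q-Q=\sum_{\mathbf j}(a_{\mathbf j}(x)-Q(v_{\mathbf j}))\prod_i\psi_{j_i}$, where
the sum runs over the $(\nu+1)^d$ nodes of the cell. It follows that
\begin{equation}\label{eq:proxy}
|q-p_0|\lesssim N^{-\beta}\quad\text{on }\cY\times\cX .
\end{equation}

\noindent\textbf{Step 2: the score of the proxy.}
Let $q_t(y,x)=\int q(u,x)\sigma_t^{-d}\varphi((y-tu)/\sigma_t)\dd u$. Fix $t$
and $x$, and put
\[
\omega=q(Y,x)/p_0(Y|x),\qquad \zeta=\E[Z\mid V_t].
\]
By \eqref{eq:proxy} and Assumption~\ref{ass:bdd},
$|\omega-1|\lesssim N^{-\beta}$. In particular, $\omega\ge1/2$ and
$q_t\ge\rho_t/2$. At the point $y=V_t$, Bayes' formula gives
$q_t=\rho_t\E[\omega\mid V_t]$ and
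$\nabla q_t=-\rho_t\E[\omega Z\mid V_t]/\sigma_t$. Using \eqref{eq:tweedie} and
$\E[Z-\zeta\mid V_t]=0$, we get
\[
\frac{\nabla q_t}{q_t}-s_t
=-\frac{\E[(\omega-1)(Z-\zeta)\mid V_t]}{\sigma_t\,\E[\omega\mid V_t]} .
\]
Since $\E|Z-\zeta|^2\le d$, Jensen's inequality yields
\begin{equation}\label{eq:transfer}
\E|\nabla\log q_t(V_t,x)-s_t(V_t,x)|^2\lesssim N^{-2\beta}/\sigma_t^2 .
\end{equation}

\noindent\textbf{Step 3: a closed formula.}
Put $\eta=N^{-4\beta-1}$ and
\[
\Omega=\bigl\{(t,y,x):\ t\in[T,1-T],\ |y|_\infty\le c_0\sqrt\ell,\ x\in\cX,\
\rho_t(y|x)\ge\eta\bigr\}.
\]
The Gaussian kernel factorizes, so
$q_t(y,x)=\sum_{\mathbf j}a_{\mathbf j}(x)\prod_i\Psi_{j_i}(t,y_i)$. Here, if
$\psi_k$ equals the polynomial $Q_k$ on its interval $[e_-,e_+]$, then for real
$v$
\[
\Psi_k(t,v)=\int_{e_-}^{e_+}\frac{Q_k(u)}{\sigma_t}\,
\varphi\Bigl(\frac{v-tu}{\sigma_t}\Bigr)\dd u
=\frac1t\int_{(v-te_+)/\sigma_t}^{(v-te_-)/\sigma_t}
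Q_k\Bigl(\frac{v-\sigma_tz}t\Bigr)\varphi(z)\dd z .
\]
Differentiating the first integral shows that $\partial_v\Psi_k$ is the last
expression with $\varphi(z)$ replaced by $-z\varphi(z)/\sigma_t$. Now expand
$Q_k$, whose coefficients are $O(N^\nu)$. Both $\Psi_k$ and $\partial_v\Psi_k$
become polynomials of bounded degree, with coefficients $O(N^\nu)$, in
\[
v,\qquad \frac1t,\qquad \frac1{\sigma_t}=(1-t^2)^{-1/2},\qquad
\sigma_t=\frac{1-t^2}{\sigma_t},\qquad
\Phi_l\Bigl(\frac{v-te_\pm}{\sigma_t}\Bigr)\quad(0\le l\le\nu+1).
\]
Since $t\ge T$ and $1-t^2\ge T$, a bounded number of applications of
Lemma~\ref{lem:cost} shows that $\Psi_k(t,y_i)$ and $\partial_v\Psi_k(t,y_i)$
have cost $N$, uniformly in $k$. As $d_\cX\ge1$, each of the $O(N^d)$ terms of
$q_t$ and of $\partial_{y_i}q_t$ has cost $N^{d_\cX}$. The sums therefore have
cost $N^D$. So does their ratio, because $q_t\ge\eta/2$ on $\Omega$. We obtain
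an $\R^d$-valued network $f$ of depth $O(\ell)$, with $O(N^D\ell)$ nonzero
parameters of size $N^{O(1)}$, such that
\begin{equation}\label{eq:net}
|f_t(y,x)-\nabla\log q_t(y,x)|\le N^{-\beta}\quad\text{on }\Omega .
\end{equation}

\noindent\textbf{Step 4: clipping.}
Take $\chi$ as in \eqref{eq:chi}, with knots spanning $[T,1]$. Since
$1-t\le\sigma_t^2\le2(1-t)$, we have $1/\sigma_t\le\chi(1-t)\le2/\sigma_t$. Let
$z_0=\sqrt{(8\beta+2)\ell}$, so that $e^{-z_0^2/2}=\eta$, and define
\[
b^\circ_t(y,x)=\clip\Bigl(f_t\bigl(\clip(y;c_0\sqrt\ell),x\bigr);\ z_0\chi(1-t)\Bigr).
\]
This is a ReLU network with the same orders of size as $f$. It satisfies
\eqref{eq:class} once $c_1\ge2\sqrt{d(8\beta+2)}$. After unused units are
deleted, its width is $O(N^D\ell)$. Padding it to depth $L\le N$ adds $O(N)$
parameters. Hence $b^\circ\in\cC$ when $c_2$ is large.

Fix $t$ and $x$. Let $\mathcal G$ be the event that $(t,V_t,x)\in\Omega$ and
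$|\zeta|_\infty\le z_0$. On $\mathcal G$ the inner clipping is inactive, and the
outer one projects onto a box that contains $s_t=-\zeta/\sigma_t$. Thus
$|b_t^\circ-s_t|\le|f_t-s_t|$ on $\mathcal G$. By \eqref{eq:transfer} and
\eqref{eq:net},
\[
\E\bigl[|b_t^\circ-s_t|^2\mathbf 1_{\mathcal G}\bigr]\lesssim N^{-2\beta}/\sigma_t^2 .
\]
By conditional Jensen, $\E e^{\lambda\zeta_i}\le e^{\lambda^2/2}$ for all real
$\lambda$, and $\E|\zeta|^4\le\E|Z|^4$. Taking $c_0$ so that
$c_0\sqrt\ell\ge1+z_0$, we find
\[
\mathbb P(\mathcal G^c)\le\mathbb P(|Z|_\infty>z_0)+\mathbb P(|\zeta|_\infty>z_0)
+\int_{|y|_\infty\le c_0\sqrt\ell}\eta\dd y\lesssim\ell^{d/2}\eta .
\]
Also $\E|b_t^\circ-s_t|^4\lesssim\ell^2/\sigma_t^4$. By Cauchy--Schwarz, the
event $\mathcal G^c$ contributes
$O(\ell^{1+d/4}\eta^{1/2}/\sigma_t^2)=O(N^{-2\beta}/\sigma_t^2)$. This proves
the first claim. The second follows from
$\int_T^{1-T}(t\sigma_t^2)^{-1}\dd t\lesssim\ell$. \qed

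\section{Statistical Error}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
\textbf{A finite net.}
Put $\theta=T^2/n$. Round every parameter of $b\in\cC$ toward zero to a multiple
of $\varepsilon$. Changing one layer at a time shows that, on
$|y|_\infty\le c_0\sqrt\ell$, each output coordinate moves by at most
$\varepsilon Lc_0\sqrt\ell\,((M+1)\kappa)^L$. Choose $\varepsilon$ to make this
equal to $\theta/(2\sqrt d)$. There are at most
$\{LM(M+1)(2\kappa/\varepsilon+1)\}^J$ rounded networks. Keep one member of
$\cC$ for each rounding that occurs. By the first condition in \eqref{eq:class},
this gives a $\theta$-net $\cC'\subset\cC$ for the supremum norm on
$[T,1-T]\times\R^d\times\cX$, and $\log|\cC'|\lesssim H$.

Let $b'\in\cC'$ be within $\theta$ of $\wh b$. Then
$\cE(\wh b)\le2\cE(b')+2/n$, so it suffices to bound $\E\,\cE(b')$.

\medskip\noindent\textbf{The data.}
Let $\bar\gamma_b(x,y)=\E\gamma_b(x,y;\tau_1,Z_1)$. By \eqref{eq:class}, for all
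$b\in\cC$,
\begin{equation}\label{eq:envelope}
0\le\gamma_b(x,y;t,z)\lesssim\frac{\ell+|z|^2}{t\sigma_t^2}
\lesssim\frac{\ell+|z|^2}T,\qquad 0\le\bar\gamma_b\le B,
\end{equation}
where $B\asymp\ell^2$. Write $P_ng=n^{-1}\sum_ig(X_i,Y_i)$ and $Pg=\E P_ng$, and
put $g_b=\bar\gamma_b-\bar\gamma_{b^\circ}$. By \eqref{eq:tweedie} and
Pythagoras' theorem, $P\bar\gamma_b-\cE(b)$ does not depend on $b$. Next,
$\bar\gamma_b(x,y)^{1/2}$ is an $L^2$ norm in $(\tau_1,Z_1)$, so the triangle
inequality gives
\[
g_b(x,y)^2\le4B\bigl(\bar\gamma_b^{1/2}-\bar\gamma_{b^\circ}^{1/2}\bigr)^2
\le4B\,\E\Bigl[\frac1{\tau_1}
\bigl|(b-b^\circ)_{\tau_1}(\tau_1y+\sigma_{\tau_1}Z_1,x)\bigr|^2\Bigr].
\]
Consequently,
\[
|g_b|\le B,\qquad Pg_b=\cE(b)-\cE(b^\circ),\qquad
Pg_b^2\le8B\{\cE(b)+\cE(b^\circ)\}.
\]
Take $\lambda=1/(16B)$. Independence and the inequality $e^{-v}\le1-v+v^2$ for
$|v|\le1$ give
\[
\E e^{-n\lambda P_ng_b}\le\exp\bigl(-n\lambda Pg_b+n\lambda^2Pg_b^2\bigr)
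\le\exp\Bigl(-n\lambda\bigl\{\tfrac12\cE(b)-\tfrac32\cE(b^\circ)\bigr\}\Bigr).
\]
Thus $\Gamma_b=\frac12\cE(b)-\frac32\cE(b^\circ)-P_ng_b$ satisfies
$\E e^{n\lambda\Gamma_b}\le1$. Summing over $\cC'$ and using Jensen's
inequality, we get $\E\max_{\cC'}\Gamma_b\le\log|\cC'|/(n\lambda)$. In
particular,
\begin{equation}\label{eq:offset}
\E\,\cE(b')\le3\cE(b^\circ)+2\,\E P_ng_{b'}+O(\ell^2H/n).
\end{equation}

\noindent\textbf{The training noise.}
We have
$|\gamma_{b'}-\gamma_{\wh b}|\lesssim\theta T^{-3/2}(\sqrt\ell+|z|)$ and
$\wh\cL(\wh b)\le\wh\cL(b^\circ)$. Since $b^\circ$ is fixed,
$\E\wh\cL(b^\circ)=P\bar\gamma_{b^\circ}$. Hence
$\E\wh\cL(b')\le P\bar\gamma_{b^\circ}+O(\sqrt\ell/n)$, and
\[
\E P_ng_{b'}\le\E\max_{b\in\cC'}\bigl|P_n\bar\gamma_b-\wh\cL(b)\bigr|+O(\sqrt\ell/n).
\]
Given the data, $\wh\cL(b)$ is an average of $m$ i.i.d.\ terms with mean
$P_n\bar\gamma_b$. By \eqref{eq:envelope}, these terms have a common envelope
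with second moment $O(\ell^2/T^2)$. Lemma~\ref{lem:max} bounds the expected
maximum by $O(\ell T^{-1}\sqrt{H/m})$. Substituting this into \eqref{eq:offset}
completes the proof.
\end{proof}

\section{Bound on the Total Variation Error}\label{app:tv}
In the first two subsections $x$ is fixed and omitted from the notation.

\subsection{Early stopping}
\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $t=1-T$ and $y'=(y-\sigma_tZ)/t$. Then
$\rho_t(y)=t^{-d}\E p_0(y')\ge\E p_0(y')$, so
\[
\TV(\rho_t,p_0)=\int_\cY(p_0-\rho_t)_+\le\E\int_\cY\bigl(p_0(y)-p_0(y')\bigr)_+\dd y .
\]
For $y\in\cY$ we have $|y'-y|\le\varepsilon:=C\sqrt T(1+|Z|)$. If $y'\in\cY$,
the integrand is $O(\varepsilon^{\beta\wedge1})$. Otherwise $y$ lies within
$\varepsilon$ of the boundary of $\cY$, a set of volume $O(\varepsilon)$, and the
integrand is at most $C_u$. The total is at most a constant times
$\E(\varepsilon^{\beta\wedge1}+\varepsilon)\lesssim T^{(\beta\wedge1)/2}=N^{-\beta}$.
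\end{proof}

\subsection{The sampler}
\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $h(t)=-\int\rho_t\log\rho_t$, and put
\[
I(t)=\E|s_t(V_t)|^2,\qquad
G(t)=\E|b_t(V_t)|^2-2\,\E\langle b_t(V_t),s_t(V_t)\rangle .
\]
Then $I(t)+G(t)=\E|b_t(V_t)-s_t(V_t)|^2$. On $[T,1-T]$ we have $\sigma_t^2\ge T$.
By \eqref{eq:tweedie} and \eqref{eq:class}, both terms of $G$ are therefore
$O(\ell/T)$. Applying Lemma~\ref{lem:debruijn} to $V_t/t=Y+\sqrt{t^{-2}-1}\,Z$
and rescaling gives
\begin{equation}\label{eq:debruijn}
h'(t)=\{d-I(t)\}/t .
\end{equation}

\noindent\textbf{Two chains.}
Let $U_K\sim\rho_{1-T}$. With independent standard normal vectors $\xi_i$,
define $U_{K-1},\dots,U_0$ by
\[
r_iU_i=U_{i+1}+\sqrt{r_i^2-1}\;\xi_i .
\]
Then $U_i\sim\rho_{t_i}$ for every $i$. Let $\mathsf P$ be the law of
$(U_0,\dots,U_K)$ and let $\mathsf Q$ be the law of $(\wt y_0,\dots,\wt y_K)$.
By data processing, it suffices to bound $\KL(\mathsf P\|\mathsf Q)$. We factor
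each law in the direction in which it is generated, so that all the transition
densities $\mathsf p_i$ and $\mathsf q_i$ are Gaussian:
\begin{equation}\label{eq:chain}
\KL(\mathsf P\|\mathsf Q)=-h(1-T)-\E\log\varphi(U_0)+\sum_{i=0}^{K-1}A_i,\qquad
A_i=\E\log\frac{\mathsf p_i(U_i\mid U_{i+1})}{\mathsf q_i(U_{i+1}\mid U_i)} .
\end{equation}
We have $\E|U_0|^2\le d$, and $h(T)$ is at least the entropy
$\frac d2\log(2\pi e\sigma_T^2)$ of $\sigma_TZ$. Hence
\begin{equation}\label{eq:init}
-\E\log\varphi(U_0)\le\tfrac d2\log(2\pi e)\le h(T)+dT^2 .
\end{equation}

\noindent\textbf{One step.}
Drop the index $i$ from $r_i,\delta_i,\xi_i$, and write $b=b_{t_i}(U_i)$ and
$s=s_{t_i}(U_i)$. The Gaussian $\mathsf p_i$ has variance $(r^2-1)/r^2$ and
standardized residual $\xi$. By \eqref{eq:sampler}, the Gaussian $\mathsf q_i$
has variance $2\log r$ and residual $-(\sqrt{r^2-1}\,\xi+2\delta b)$. With
$a=(r^2-1)/(2\log r)$, this gives
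\[
A_i=d\log r+\frac d2(a-1-\log a)
+\frac{\delta^2\E|b|^2+\delta\sqrt{r^2-1}\,\E\langle b,\xi\rangle}{\log r}.
\]
Tweedie's formula for this step reads $\E[\xi\mid U_i]=-r^{-1}\sqrt{r^2-1}\,s$.
So the last fraction equals
\[
\delta\Bigl(\frac\delta{\log r}\,\E|b|^2-\frac{2a}r\,\E\langle b,s\rangle\Bigr).
\]
By \eqref{eq:mesh}, $\delta\le1$, so each of $a$, $r$ and $\delta/\log r$ is
$1+O(\delta)$. Therefore
\[
A_i=d\log r_i+\delta_iG(t_i)+O(\delta_i^2\ell/T).
\]
Now $\sum_i\log r_i=\int_T^{1-T}t^{-1}\dd t$ and
$\sum_i\delta_i^2\le\Delta/T^2$. Combining
\eqref{eq:debruijn}--\eqref{eq:init}, we obtain
\begin{equation}\label{eq:kl}
\KL(\mathsf P\|\mathsf Q)\le dT^2+\int_T^{1-T}\frac{I(t)}t\dd t
+\Delta\sum_{i=0}^{K-1}\frac{G(t_i)}{t_i}+O(\ell T^{-3}\Delta).
\end{equation}

\noindent\textbf{The Riemann sum.}
Formula \eqref{eq:tweedie} removes the true score from $G$:
\[
G(t)=\E\bigl[|b_t(V_t)|^2+2\langle b_t(V_t),Z\rangle/\sigma_t\bigr].
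\]
For fixed $(Y,Z)$, the map $t\mapsto b_t(tY+\sigma_tZ)$ on $[T,1-T]$ is bounded
by $O(\sqrt{\ell/T})$ and has Lipschitz constant $O(\Lambda(1+|Z|)T^{-1/2})$.
The map $t\mapsto1/\sigma_t$ is bounded by $T^{-1/2}$ and is
$T^{-3/2}$-Lipschitz. Hence $G$ is $O(\Lambda\ell T^{-2})$-Lipschitz, and
$G(t)/t$ is $O(\Lambda\ell T^{-3})$-Lipschitz. Replacing the sum in
\eqref{eq:kl} by its integral thus costs $O(\Lambda\ell T^{-3}\Delta)$. Finally,
$\int_T^{1-T}\{I(t)+G(t)\}t^{-1}\dd t=(1-2T)\cE_x(b)\le\cE_x(b)$.
\end{proof}

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $H\ge N^D$ and $n\le N^{D+2\beta}$, the choices \eqref{eq:tuning} give
\[
T^2\le N^{-2\beta}\le\frac Hn,\qquad
\frac1T\sqrt{\frac Hm}\lesssim N^{-2\beta}\sqrt{\frac H{N^D}}\le\frac Hn .
\]
Lemmas~\ref{lem:approx} and~\ref{lem:stat} therefore yield
$\E\,\cE(\wh b)\lesssim\varepsilon_n^2$. By Pinsker's inequality, Jensen's
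inequality, Lemma~\ref{lem:sampling} and \eqref{eq:mesh},
\[
\E\int\TV\bigl(\wt p(\cdot|x),\rho_{1-T}(\cdot|x)\bigr)\,\mu(\mathrm dx)
\lesssim\bigl(\E\,\cE(\wh b)+N^{-2\beta}\bigr)^{1/2}\lesssim\varepsilon_n .
\]
Adding the bound of Lemma~\ref{lem:stop} proves the general statement. No
constant depends on the particular $p_0$ or on the covariate laws. In case (a)
we have $H\lesssim N^D\ell^{9+4+4}$, and in case (b) we have
$H\lesssim N^D\ell^3$. Since $N^D/n\asymp n^{-2\beta/(D+2\beta)}$ and
$\ell\asymp\log n$, the two rates follow.
\end{proof}

\section{Proof of Bootstrap Convergence}\label{app:boot}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The replacement step of Section~\ref{sec:boot} is a Markov kernel that fixes
every law on $[-1,1]$. At each $x$, therefore,
$\TV(\pi,p_0)\le\TV(\wt p,p_0)$ and $\TV(\pi^*,\pi)\le\TV(\wt p^{\,*},\pi)$. The
means of two laws on $[-1,1]$ differ by at most twice their total variation
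distance. A mean of $n$ draws from such a law has expected error at most
$n^{-1/2}$. Comparing both laws in the theorem with the point mass at zero, we
see that their expected $W_1$ distance is at most
\[
\E|\wh R|+\E|\wh R^*|\le\frac3{\sqrt n}
+2\,\E\TV\bigl(\wt p(\cdot|x),p_0(\cdot|x)\bigr)
+2\,\E\TV\bigl(\wt p^{\,*}(\cdot|x),\pi(\cdot|x)\bigr).
\]
The first two terms are $O(\varepsilon_n)$ by Theorem~\ref{thm:main}.

For the third, condition on the original data and training noise. The bootstrap
sample then has a fixed design and a target $\pi\in\cP^\star$.
Theorem~\ref{thm:main}, with $\mu$ the empirical law of the $X_i$, gives
\[
\E\,\frac1n\sum_{i=1}^n\TV\bigl(\wt p^{\,*}(\cdot|X_i),\pi(\cdot|X_i)\bigr)
\lesssim\varepsilon_n .
\]
It remains to replace the empirical law by $P_X$. We do this uniformly over the
functions $F_{b,p}(x)=\TV(\wt p_b(\cdot|x),p(\cdot|x))\in[0,1]$, where $b\in\cC$
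and $p\in\cP^\star$.

If $b$ and $b'$ are uniformly within $\theta=T^2/n$, the chain rule for the
Gaussian transitions \eqref{eq:sampler} gives
$\KL(\wt p_b\|\wt p_{b'})\le\sum_i\delta_i^2\theta^2/\log r_i\le2\theta^2/T$. By
Pinsker's inequality, $\TV(\wt p_b,\wt p_{b'})\le1/n$. The net $\cC'$ of
Section~\ref{app:stat} and Lemma~\ref{lem:kt} thus provide a uniform
$O(N^{-\beta})$-net of the functions $F_{b,p}$ with log-cardinality $O(H)$. By
Lemma~\ref{lem:max},
\[
\E\sup_{b,p}\Bigl|\frac1n\sum_{i=1}^nF_{b,p}(X_i)-\int F_{b,p}\dd P_X\Bigr|
\lesssim N^{-\beta}+\sqrt{H/n}\lesssim\varepsilon_n .
\]
Hence the third term is also $O(\varepsilon_n)$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[H\"older Approximation]\label{lem:sh}
Fix an integer $k\ge1$ and $\beta',R'>0$. There is $C=C(k,\beta',R')$ with the
following property. For all integers $N\ge C$, every
$F\in\cH^{\beta'}([-1,1]^k,R')$ is uniformly within $CN^{-\beta'}$ of a ReLU
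network of depth at most $C\log N$ that has at most $CN^k\log N$ nonzero
parameters, each of size at most $C$.
\end{lemma}

This is Theorem~5 of \citet{sh}, after an affine change of variables, with its
two integer parameters set to $N^k$ and $\lceil(\beta'+k)\log_2N\rceil$.

\begin{lemma}[Finite Maximal Inequality]\label{lem:max}
Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $f_1,\dots,f_p$ be measurable
functions with $|f_k|\le F$. For a universal constant $C$,
\[
\E\max_{k\le p}\Bigl|\frac1m\sum_{j=1}^mf_k(\xi_j)-\E f_k(\xi_1)\Bigr|
\le C\sqrt{\frac{\E F(\xi_1)^2\,\log(2p)}m}.
\]
\end{lemma}

This is symmetrization followed by the maximal inequality for Rademacher sums
\citep[Lemmas~2.3.1, 2.2.7 and~2.2.2]{vw}.

\begin{lemma}[De Bruijn's Identity]\label{lem:debruijn}
Let $Y$ be a bounded random vector, let $Z$ be an independent standard normal
vector, and let $f_v$ be the density of $Y+\sqrt v\,Z$. For $v>0$,
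\[
-\frac{\mathrm d}{\mathrm dv}\int f_v\log f_v=\frac12\int\frac{|\nabla f_v|^2}{f_v}.
\]
\end{lemma}

See \citet[Section~17.7]{ct}. In any dimension it follows from the heat equation
$\partial_vf_v=\frac12\operatorname{div}\nabla f_v$ by one integration by parts,
which the Gaussian tails justify.

\begin{lemma}[Entropy of H\"older Balls]\label{lem:kt}
For $0<\varepsilon<1$, every subset of $\cH^\beta([-1,1]^D,R)$ contains an
$\varepsilon$-net for the supremum norm with log-cardinality at most
$C(\beta,D,R)\,\varepsilon^{-D/\beta}$.
\end{lemma}

This is the Kolmogorov--Tikhomirov bound \citep[Theorem~2.7.1]{vw}. It is needed
only for Theorem~\ref{thm:boot}.

\begin{thebibliography}{99}

\bibitem[Chang et~al.(2026)]{chang}
Chang, J., Jiao, Y., Kang, L. and Shi, J. (2026).
Deep bootstrap. arXiv:2602.10587.

\bibitem[Cover and Thomas(2006)]{ct}
Cover, T.~M. and Thomas, J.~A. (2006).
\emph{Elements of Information Theory}, 2nd ed. Wiley.

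\bibitem[Efron(1979)]{efron}
Efron, B. (1979).
Bootstrap methods: another look at the jackknife.
\emph{Annals of Statistics} 7, 1--26.

\bibitem[Fan et~al.(2025)]{fan}
Fan, J., Gu, Y. and Li, X. (2025).
Optimal estimation of a factorizable density using diffusion models with ReLU
neural networks. arXiv:2510.03994.

\bibitem[Fu et~al.(2024)]{fu}
Fu, H., Yang, Z., Wang, M. and Chen, M. (2024).
Unveil conditional diffusion models with classifier-free guidance: a sharp
statistical theory. arXiv:2403.11968.

\bibitem[Gao and Jiao(2026)]{gao}
Gao, Y. and Jiao, Y. (2026).
Local analyticity and optimal statistical rates for diffusion models.
arXiv:2612.10145.

\bibitem[Oko et~al.(2023)]{oko}
Oko, K., Akiyama, S. and Suzuki, T. (2023).
Diffusion models are minimax optimal distribution estimators.
\emph{International Conference on Machine Learning}. arXiv:2303.01861.

\bibitem[Reeves and Pfister(2025)]{reeves}
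Reeves, G. and Pfister, H.~D. (2025).
Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.

\bibitem[Schmidt-Hieber(2020)]{sh}
Schmidt-Hieber, J. (2020).
Nonparametric regression using deep neural networks with ReLU activation
function. \emph{Annals of Statistics} 48, 1875--1897.

\bibitem[Sohl-Dickstein et~al.(2015)]{sohl}
Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N. and Ganguli, S. (2015).
Deep unsupervised learning using nonequilibrium thermodynamics.
\emph{International Conference on Machine Learning}.

\bibitem[Song et~al.(2021)]{song}
Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021).
Maximum likelihood training of score-based diffusion models.
\emph{Advances in Neural Information Processing Systems}. arXiv:2101.09258.

\bibitem[St\'ephanovitch et~al.(2025)]{stephanovitch}
St\'ephanovitch, A., Aamari, E. and Levrard, C. (2025).
Generalization bounds for score-based generative models: a synthetic proof.
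arXiv:2507.04794.

\bibitem[Tang et~al.(2025)]{tang}
Tang, R., Lin, L. and Yang, Y. (2025).
Conditional diffusion models are minimax-optimal and manifold-adaptive for
conditional distribution estimation.
\emph{International Conference on Learning Representations}. arXiv:2409.20124.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
van der Vaart, A.~W. and Wellner, J.~A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vincent(2011)]{vincent}
Vincent, P. (2011).
A connection between score matching and denoising autoencoders.
\emph{Neural Computation} 23, 1661--1674.

\bibitem[Yakovlev and Puchkin(2025)]{yakovlev}
Yakovlev, K. and Puchkin, N. (2025).
Generalization error bound for denoising score matching under relaxed manifold
assumption. arXiv:2502.13662.

\bibitem[Zhu(2026)]{zhu}
Zhu, Q. (2026).
Finite-sample guarantees for fully discrete conditional diffusion models.
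arXiv:2610.13851.

\end{thebibliography}

\end{document}
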